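# Star Covers of Exchange Graphs and Faster Cost Scaling for 0-1 Submodular Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum-cost 0-1 submodular flow problem on a simple directed graph with $n$ vertices, $m\ge n$ arcs and integer costs of absolute value at most $\Gamma$. Fujishige and Zhang solved it in $O(\sqrt m\,n^2\log(n\Gamma))$ time, counting a dependence test or an exchange capacity as one step. We use the same oracles, but call them at fractional as well as integral bases. Starting from any integral base, we obtain a deterministic algorithm with running time $O(mn\log^2 n\log(n\Gamma))$ and a Las Vegas algorithm with expected running time $O(n^{5/2}\log^{O(1)}n\log(n\Gamma))$. These bounds count all operations, including the construction of the bases passed to the oracles. The first rests on a dynamic representation of the exchange graph by $O(\sqrt n)$ stars and $O(n^{3/2})$ explicit arcs. The second also uses random cost shifts to avoid scanning most arcs of the network.

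## 1. Introduction

The 0-1 case of the submodular flow problem of J. Edmonds and R. Giles [8] contains the dijoin, graph orientation and weighted matroid intersection problems. S. Fujishige and X. Zhang [14, Theorem 6.13] solved it in

$$O(\sqrt m\,n^2\log(n\Gamma)) \tag{1.1}$$

time with oracles for the dependence function and the exchange capacity. For simple graphs with $m\ge n$ we reduce this to

$$O(mn\log^2n\log(n\Gamma)) \tag{1.2}$$

deterministically (Theorem 6.4), and to

$$O(n^{5/2}\log^{O(1)}n\log(n\Gamma)) \tag{1.3}$$

in expectation (Theorem 7.4). As in [14], an oracle call is one step and an initial integral base is available. The oracles are defined in [14] for all bases, although only integral bases are queried there. We also query bases whose entries are multiples of $1/n$.

Other algorithms for the 0-1 problem are due to A. Frank [12], H. N. Gabow [15], and M. Shigeno and S. Iwata [25]. Gabow's scaling method has the factor $\min\{\sqrt m,n^{2/3}\}$ in place of $\sqrt m$. We therefore take $O(\min\{\sqrt m,n^{2/3}\}n^2\log(n\Gamma))$ as the benchmark, and we know of no smaller published time bound in this model. Up to logarithmic factors, the better of (1.2) and (1.3) improves on (1.1) by at least $n^{1/4}$, and on the benchmark by at least $n^{1/6}$, at every density. For $m=O(n)$ the exponent of $n$ falls from $5/2$ to $2$.

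For general capacities, the algorithm of [11] makes $O(n^4)$ exchange capacity calls per scaling phase. The cutting plane method of [21] needs only nearly quadratically many function evaluations, but nearly cubic additional time. Recent weighted matroid intersection algorithms [9, 26] use independence or rank oracles, and the fast minimum-cost flow algorithms [5, 18] need an explicit graph.

We use several earlier ideas.

- The hybrid scaling scheme follows [14, 16, 17]. The bound on the total length of augmenting paths adapts Gabow and Tarjan [16], and the thin-layer argument goes back to [10].
- Lexicographic selection of exchanges is from [20, 24].
- Binary search in matroid exchange graphs is from [4, 23], trees of stored queries are from [3], and the separation of high and low degrees is from [2]. The buffer in our shortest path computation is due to T.-W. Tu [26].
- Section 7 uses ball growing [1] and sampling in the spirit of [6, 19]. Its cost shifts were suggested by the logarithmic barrier and by the balancing weights of J. Li [22].

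What is new is the star cover, which makes binary search possible with pairwise dependence tests while the base changes, and the use of random shifts to charge arc inspections to pushes.

## 2. Definitions and Preliminaries

We follow the terminology of [13]. Let $V$ be a set of $n\ge2$ elements, and let $\mathcal D\subseteq2^V$ contain $\emptyset$ and $V$ and be closed under union and intersection. Let $f:\mathcal D\to\mathbf Z$ be submodular with $f(\emptyset)=f(V)=0$. A *base* is a point of

$$\mathrm B(f)=\{x\in\mathbf R^V\mid x(V)=0,\ x(X)\le f(X)\ (X\in\mathcal D)\}.$$

A set $X\in\mathcal D$ is *$x$-tight* if $x(X)=f(X)$. Tight sets are closed under union and intersection, and $\mathrm{dep}(x,v)$ is the smallest one containing $v$. For $u\in\mathrm{dep}(x,v)-\{v\}$, the *exchange capacity* $\tilde c(x,v,u)$ is the supremum of all $\alpha$ with $x+\alpha(\chi_v-\chi_u)\in\mathrm B(f)$. Here $\chi_v$ is the unit vector of $v$.

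An *oracle call* takes a base $x$ stored in an array and two elements $u,v$. It decides whether $u\in\mathrm{dep}(x,v)$, or returns $\tilde c(x,v,u)$. Oracle calls, memory accesses and arithmetic operations each count as one step. We assume that one integral base is given; in [14] it comes from the greedy algorithm.

For an integral base $z$ we write $u\to_zv$, or just $u\to v$, if $u\in\mathrm{dep}(z,v)$. This relation is reflexive and transitive. By integrality, it holds if and only if $z-\chi_u+\chi_v\in\mathrm B(f)$.

The first lemma is well known (cf. [14, Lemma 2.3]).

**Lemma 2.1:** *Let $z$ and $z'=z+\alpha(\chi_v-\chi_u)$ be integral bases, where $u\ne v$ and $\alpha>0$.*

(a) *If exactly one of $w\to_zb$ and $w\to_{z'}b$ holds, then $w\to_zv$ and $u\to_zb$.*

(b) *If $\alpha=1$ and $u\to_zb$, then $v\to_{z'}b$.*

Proof: We have $u\to_zv$. Suppose $u\not\to_zb$. Then $\mathrm{dep}(z,b)$ contains neither $u$ nor $v$, so $z$ and $z'$ agree on it. Hence $\mathrm{dep}(z',b)=\mathrm{dep}(z,b)$.

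Suppose $w\not\to_zv$. The set $Y=\mathrm{dep}(z,v)$ contains $u$ and $v$, misses $w$, and is tight for both bases. Let $X$ contain $b$, miss $w$, and be tight for one of the bases. Then $X\cup Y$ contains $b$, misses $w$, and is tight for both. This proves (a).

Part (b) follows from $z'-\chi_v+\chi_b=z-\chi_u+\chi_b$. □

The next lemma lets one oracle call examine a whole set. It uses the familiar description of the tight sets of a convex combination (cf. [7]).

**Lemma 2.2:** *Let $z$ be an integral base, let $\emptyset\neq W\subseteq V$, and suppose $t\to_zb$ for all $b\in W$. Then*

$$y=z+\frac1n\sum_{b\in W}(\chi_b-\chi_t) \tag{2.1}$$

*is a base, and $u\in\mathrm{dep}(y,t)$ if and only if $u\to_zb$ for some $b\in W$.*

Proof: The vector $y$ is a convex combination, with positive coefficients, of $z$ and the bases $z-\chi_t+\chi_b$ $(b\in W-\{t\})$. A set is $y$-tight exactly when it is tight for all these bases. For a set containing $t$, this means that it is $z$-tight and contains $W$. The smallest $z$-tight set containing $W$ is $\bigcup_{b\in W}\mathrm{dep}(z,b)$, and it contains $t$. □

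We say that $h:V\to\mathbf Z$ *sorts* $z$ if $u\to_zv$ implies $h(u)\le h(v)$. Then every set $\{v\mid h(v)\le i\}$ is $z$-tight, so $z$ minimizes $\langle h,x\rangle$ over $\mathrm B(f)$.

**Lemma 2.3:** *Suppose $h$ sorts $z$ and $h'$ sorts $z'$. For every integer $j$, the set $S=\{v\mid h(v)-h'(v)\ge j\}$ satisfies $z(S)\le z'(S)$.*

Proof: By adding a constant to $h'$ we may assume $j=1$. For a base $x$, an $x$-tight set $T$ and $Q\in\mathcal D$,

$$x(Q-T)\le f(Q\cup T)-f(T)\le f(Q)-f(Q\cap T).$$

With $X_i=\{h\le i\}$ and $Y_i=\{h'\le i\}$ this gives

$$\begin{aligned}
z(\{h=i+1,\ h'\le i\})&\le f(X_{i+1}\cap Y_i)-f(X_i\cap Y_i),\\
z'(\{h'=i,\ h\le i\})&\le f(X_i\cap Y_i)-f(X_i\cap Y_{i-1}).
\end{aligned}$$

Summing over $i$, we get $z(S)+z'(V-S)\le f(V)=z'(V)$. □

## 3. The 0-1 Submodular Flow Problem and the Basic Operations

Let $G=(V,A)$ be a *simple* directed graph, that is, one without loops or parallel arcs. Put $m=|A|$. We assume $m\ge n$; otherwise $m$ should be read as $n$ in all bounds. An arc $a$ has tail $\partial^+a$, head $\partial^-a$ and integer cost $\gamma(a)$, where $|\gamma(a)|\le\Gamma$ and $\Gamma\ge1$. Let $\partial\varphi(v)$ be the net outflow of $\varphi$ at $v$. The problem is

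$$\text{minimize }\langle\gamma,\varphi\rangle\quad\text{subject to}\quad\varphi\in\{0,1\}^A,\ \ \partial\varphi\in\mathrm B(f). \tag{3.1}$$

Relaxing $\{0,1\}^A$ to $[0,1]^A$ gives an integral polytope [8], so it does not change the optimum.

Our algorithm keeps a flow $\varphi\in\{0,1\}^A$, an integral base $z$, a potential $h:V\to\mathbf Z$ and a working cost $c:A\to\mathbf Z$. The *excess* is $e=z-\partial\varphi$. A vertex is *positive* or *negative* according to the sign of its excess, and $R$ denotes the sum of the positive excesses. Put

$$c_h(a)=c(a)-h(\partial^+a)+h(\partial^-a).$$

The *auxiliary network* has two kinds of arcs.

- Each $a\in A$ gives one *residual arc*. If $\varphi(a)=0$, it is $a$ itself, with length $c_h(a)$. If $\varphi(a)=1$, it is the reverse of $a$, with length $-c_h(a)$.
- Each pair $u\ne v$ with $u\to_zv$ gives an *exchange arc* $(u,v)$ of length $h(v)-h(u)$.

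The state is *exact* if no length is negative. For an integer *tolerance* $\theta\ge1$ we maintain the following condition:

$$\text{exchange arcs have length}\ge-1,\qquad\text{residual arcs have length}\ge-\theta. \tag{3.2}$$

An exchange arc is *admissible* if its length is $-1$. The admissible residual arcs are chosen by the algorithm whenever $h$ or $c$ changes, subject to this rule:

$(*)$ Every admissible residual arc has negative length, and every residual arc of length at most $-\theta$ is admissible.

For $\theta=1$ the rule leaves no choice.

A *push* along an admissible arc $(u,v)$ moves one unit of excess from $u$ to $v$. For the residual arc of $a$ it puts $\varphi(a)\leftarrow1-\varphi(a)$. For an exchange arc it puts $z\leftarrow z-\chi_u+\chi_v$.

A *raise* of $X\subseteq V$ adds one to $h$ on $X$. It is allowed if $X$ contains every positive vertex and no negative vertex, and no admissible arc leaves $X$.

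**Lemma 3.1:** *Pushes and raises preserve (3.2). If a push along an exchange arc $(u,v)$ creates an admissible arc $(w,b)$, then $(w,v)$ was an admissible exchange arc before the push.*

Proof: A raise shortens only inadmissible arcs, each by one. A push along a residual arc replaces it by an arc of positive length. If a push along an exchange arc $(u,v)$ creates $(w,b)$, then Lemma 2.1(a) and (3.2) give

$$h(w)\le h(v)+1=h(u)\le h(b)+1.$$

So $(w,b)$ has length at least $-1$. If it is admissible, equality holds throughout. □

**Lemma 3.2:** *Under (3.2), the potential $\hat h(u)=\min\{h(v)\mid u\to v\}$ sorts $z$, and $h-1\le\hat h\le h$.*

Proof: The first assertion follows from transitivity. The second follows from reflexivity and (3.2). □

The operation *Reset* first puts $h\leftarrow\hat h$. Then, for each $a$ whose residual arc has negative length, it changes $c(a)$ so that $c_h(a)=0$. It takes $O(n^2)$ time, changes each cost by at most $\theta+1$, and leaves an exact state.

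Exchange capacities are needed only in the following initialization.

**Lemma 3.3:** *In $O(n^2)$ time we can find an integral base $z$ with $\|z\|_1\le2m$, or show that (3.1) is infeasible.*

Proof: Start with the given base. Call a pair $(u,v)$ *open* if $z(u)>0>z(v)$ and $u\to v$. Visit all pairs in lexicographic order. At an open pair add $\alpha(\chi_v-\chi_u)$ to $z$, where $\alpha=\min\{z(u),-z(v),\tilde c(z,v,u)\}$. This closes the pair and moves coordinates only toward zero.

Suppose this move opens an earlier pair $(w,b)$. By Lemma 2.1(a), both $(w,v)$ and $(u,b)$ were open before the move. One of them precedes $(u,v)$, which is impossible by induction. Hence no pair is open at the end.

The tight set $X=\bigcup\{\mathrm{dep}(z,v)\mid z(v)<0\}$ then satisfies $f(X)=z(X)=-\|z\|_1/2$. Any feasible $\varphi$ has $-m\le\partial\varphi(X)\le f(X)$. □

## 4. A Cost Scaling Framework

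The framework has parameters $L_1,L_2,\theta$ and $\Xi$, all polynomially bounded in $n$. Define $\gamma_k(a)=\lfloor2^k\gamma(a)/\Gamma\rfloor$, so that $|\gamma_0|\le1$ and $|\gamma_k-2\gamma_{k-1}|\le1$. Phase $k$ uses *shifts* $\xi_k:A\to\mathbf Z$ with $\|\xi_k\|_1\le\Xi$. The deterministic algorithm will have $\theta=1$ and $\Xi=0$.

**Algorithm Scaling**

**Step 1:** Find $z$ by Lemma 3.3 and put $h\leftarrow0$.

**Step 2:** Let $k^*$ be the least integer with $2^{k^*}>\Gamma((\theta+6)m+\Xi)$. Perform Refine$(k)$ for $k=0,1,\dots,k^*$, and return $\varphi$.
(End)

**Procedure Refine$(k)$**

**Step 0:** Put $h\leftarrow2h$ and $c\leftarrow\gamma_k+\xi_k$. Put $\varphi(a)\leftarrow1$ if $c_h(a)<0$, and $\varphi(a)\leftarrow0$ otherwise.

**Step 1:** Perform Round $L_1$ times with tolerance 1. Reset.

**Step 2:** Perform Round $L_2$ times with tolerance $\theta$. Reset.

**Step 3:** While $R>0$, perform ShortestPath with tolerance 1. Then Reset.
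(End)

Each of Steps 1–3 starts from an exact state. Steps 1 and 2 will be implemented differently.

During a round, order $V$ by increasing $h$, break ties arbitrarily, and denote this order by $\prec$. We keep a set $Y$ of *live* vertices. For $u\in Y$, let $\mathrm{first}(u)$ be the earliest $v\in Y$ with $u\to v$.

**Procedure Round**

**Step 0:** Put $Y\leftarrow V$ and let $P$ be the empty path.

**Step 1:** If $P$ is empty, let it consist of one live positive vertex. If $P$ is empty and there is no such vertex, raise $V-Y$ and stop.

**Step 2:** Let $u$ be the last vertex of $P$. Apply the first applicable case below and go to Step 1.

(a) If $e(u)<0$, push along all arcs of $P$ and make $P$ empty.

(b) If there is an admissible residual arc $(u,v)$ with $v\in Y$, or an admissible exchange arc $(u,v)$ with $v=\mathrm{first}(u)$, select one. If $v$ is not on $P$, append the arc to $P$. Otherwise the arc closes a cycle $C$; remove $v$ and all later vertices from $P$, and push along all arcs of $C$.

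(c) Remove $u$ from $Y$ and from $P$.
(End)

**Lemma 4.1:** *All pushes and the raise in a round are allowed. For a live vertex $w$, $\mathrm{first}(w)$ never moves backward in $\prec$. A round with $p$ pushes executes Step 2 $O(n+p)$ times.*

Proof: Consider a push along an exchange arc $(u,v)$ with $v=\mathrm{first}(u)$, and let $w$ be live. By Lemma 2.1(a), the set $\{b\mid w\to b\}$ changes only if $w\to v$, and then $\mathrm{first}(w)\preceq v$. Moreover, it changes only in elements $b$ with $u\to b$, and the live ones among these satisfy $b\succeq v$. Thus $\mathrm{first}(w)$ changes only if it equals $v$, and then it moves forward. Removing a vertex from $Y$ also moves it only forward.

The arcs on $P$, together with any arcs of $C$ waiting to be pushed, have distinct live heads. Hence each exchange arc $(w,b)$ among them keeps the property $b=\mathrm{first}(w)$ until it is pushed or removed. In particular it still exists when it is pushed.

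No admissible arc goes from $V-Y$ to $Y$. This holds for a vertex when it is removed. It is preserved by pushes by Lemma 3.1, since the head of a pushed arc is live. Negative vertices are never removed, and no vertex becomes negative. So the final raise is allowed.

Each appended vertex either leaves $Y$ or is the head of a pushed arc when it leaves $P$. Every other execution of Step 2 removes a live vertex or makes a push. This gives the count. □

**Procedure ShortestPath**

**Step 1:** Give each auxiliary arc a *weight* equal to its length plus one. Compute the distances $d$ from the set of positive vertices. If no negative vertex is reachable, report infeasibility. Otherwise let $P$ be a shortest path to a nearest negative vertex, and let $D$ be its weight.

**Step 2:** Put $h(v)\leftarrow h(v)+\max\{0,D-d(v)\}$ for all $v$.

**Step 3:** Start at the first vertex of $P$ and repeat the following until its last vertex is reached. Let $u$ be the current vertex. If the arc of $P$ leaving $u$ is residual, push along it. Otherwise push along the admissible exchange arc $(u,v)$ with $v$ latest on $P$. Move to the head of the pushed arc.
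(End)

**Lemma 4.2:** *A report of infeasibility is correct. Otherwise ShortestPath amounts to $D$ raises followed by allowed pushes, and it decreases $R$ by one.*

Proof: Suppose the reachable set $X$ contains no negative vertex. No auxiliary arc leaves $X$, so $V-X$ is $z$-tight and $\varphi$ maximizes $\partial\varphi(X)$. Every base $x$ and every $\psi\in\{0,1\}^A$ then satisfy

$$x(X)\ge z(X)>\partial\varphi(X)\ge\partial\psi(X),$$

so the problem is infeasible.

Step 2 raises the sets $\{d<i\}$ for $i=1,\dots,D$ in turn. Just before the $i$th raise, an arc $(u,v)$ leaving that set has weight at least $d(v)-d(u)-(i-1-d(u))\ge1$, so it is not admissible. After Step 2 all arcs of $P$ have weight zero and are admissible.

Suppose a push along an exchange arc $(u,v)$ destroys an exchange arc $(w,b)$ of the part of $P$ that starts at $v$. By Lemma 2.1(a), $w\to v$ and $u\to b$. Then $h(b)+1=h(w)\le h(v)+1=h(u)$, so $(u,b)$ was admissible. This contradicts the choice of $v$. □

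Pushes thus come in whole cycles, or in whole paths from a positive to a negative vertex. From now on we look at the state only between such sequences. After Step 0 of Refine, no vertex becomes positive or negative, and $R$ does not increase. At Step 0 both $\|z\|_1$ and $\|\partial\varphi\|_1$ are at most $2m$, so always

$$R\le2m. \tag{4.1}$$

The *nominal length* of a residual arc is its length computed with $\gamma_k$ in place of $c$. The three Resets change a cost by at most $2$, $\theta+1$ and $2$. Hence throughout Refine$(k)$,

$$\text{the residual arc of }a\text{ has nominal length at least }-(\theta+5+|\xi_k(a)|). \tag{4.2}$$

**Lemma 4.3:** *A flow returned by Algorithm Scaling is optimal.*

Proof: At the end, $z=\partial\varphi$ and $h$ sorts $z$. Let $\psi$ be feasible and $k=k^*$. By (4.2),

$$\langle\gamma_k,\psi-\varphi\rangle=\langle(\gamma_k)_h,\psi-\varphi\rangle+\langle h,\partial\psi-z\rangle\ge-(\theta+5)m-\Xi.$$

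Therefore $(2^k/\Gamma)\langle\gamma,\psi-\varphi\rangle\ge-(\theta+6)m-\Xi$. The integer $\langle\gamma,\psi-\varphi\rangle$ exceeds $-1$, so it is nonnegative. □

## 5. The Number of Push Operations

Put $\kappa=20\theta$.

**Lemma 5.1:** *Suppose (3.1) is feasible. Immediately after the $\ell$th raise in a call of Refine, where $\ell\ge6$, we have*

$$R\le\frac{2(\kappa m+3\Xi)}{\ell}, \tag{5.1}$$

$$R\le\Bigl(\frac{12\kappa n}{\ell}\Bigr)^2+\frac{36\kappa\Xi}{\ell}. \tag{5.2}$$

Proof: Let $h'$ be the potential after Step 0 of Refine$(k)$. If $k\ge1$, let $\varphi'$ be the flow at the end of the previous call. If $k=0$, let $\varphi'$ be any feasible flow and put $\xi_{-1}=0$. In both cases $h'$ sorts $\partial\varphi'$.

Put $\lambda=\hat h-h'$. A positive vertex has taken part in all $\ell$ raises and a negative vertex in none. At most two Resets have occurred. Hence $\lambda\ge\ell-3$ on positive vertices and $\lambda\le0$ on negative ones. For $1\le i\le\ell-3$ and $S_i=\{\lambda\ge i\}$, Lemmas 2.3 and 3.2 give

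$$R=z(S_i)-\partial\varphi(S_i)\le\partial\varphi'(S_i)-\partial\varphi(S_i).$$

Let $F$ be the set of current residual arcs of those $a$ with $\varphi(a)\ne\varphi'(a)$. The inequality shows that at least $R$ arcs of $F$ leave each $S_i$.

Let $(u,v)\in F$ come from $a$. By (4.2), its nominal length under $\hat h$ is at least $-(\theta+6+|\xi_k(a)|)$. Its reverse is a residual arc of $\varphi'$. Under $\gamma_k$ and $h'$, that reverse has length at least $-2(\theta+5+|\xi_{k-1}(a)|)-1$. The two lengths add up to $\lambda(v)-\lambda(u)$. With $\omega=|\xi_k|+2|\xi_{k-1}|$ we get

$$\lambda(u)-\lambda(v)\le\kappa+\omega(a).$$

So this arc leaves at most $\kappa+\omega(a)$ of the sets $S_i$. Since $\sum_a\omega(a)\le3\Xi$ and $\ell-3\ge\ell/2$, inequality (5.1) follows.

Now let $n_i$ be the number of vertices with $i-\kappa\le\lambda<i+\kappa$. Let $m_i$ be the number of arcs of $F$ with $\omega>0$ that leave $S_i$. An arc of $F$ with $\omega=0$ that leaves $S_i$ has both ends among those $n_i$ vertices. As $G$ is simple, $R\le n_i^2+m_i$.

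We have $\sum_in_i\le2\kappa n$ and $\sum_im_i\le6\kappa\Xi$. For some $i$, both $n_i$ and $m_i$ are at most three times their averages. This gives (5.2). □

We let the algorithm test (5.1) and (5.2) after each raise with $\ell\ge6$, and report infeasibility if either fails. In ShortestPath it suffices to test after the last of the $D$ raises, because both bounds decrease with $\ell$. We may therefore use the two inequalities in the time analysis for infeasible instances as well.

By (5.1), a call has only polynomially many raises with $R>0$. It follows that all potentials and working costs have $O(\log(n\Gamma))$ bits.

**Lemma 5.2:** *A call of Refine makes $O((\theta m+\Xi)\log n)$ pushes. If $L_1\ge6$, its Steps 2 and 3 together make $O(\theta^2n^2/L_1+\theta\Xi\log n)$ pushes.*

Proof: Fix one of Steps 1–3, up to its Reset, and let $(\varphi_0,z_0,h_0)$ be its initial state. The cost $c$ is constant in this period. Define

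$$\Lambda(\varphi,z,h)=\langle c_h,\varphi\rangle+\langle h,z\rangle=\langle c,\varphi\rangle+\langle h,e\rangle.$$

A push changes $\Lambda$ by the length of its arc, which is at most $-1$. A raise increases $\Lambda$ by $R$.

The initial state is exact, so $(\varphi_0,z_0)$ minimizes $\Lambda(\cdot,\cdot,h_0)$. Also $h-h_0$ is nonnegative and vanishes on negative vertices. Hence

$$\Lambda(\varphi,z,h)=\Lambda(\varphi,z,h_0)+\langle h-h_0,e\rangle\ge\Lambda(\varphi_0,z_0,h_0).$$

The number of pushes made so far in the step is thus at most the sum of $R$ over its raises so far. For the first assertion, sum (4.1) over $\ell<6$ and (5.1) over the remaining raises with $R>0$. For the second, sum (5.2) over those with $\ell>L_1$. □

## 6. Star Covers and a Deterministic Algorithm

Put $q=\lceil\sqrt n\rceil$. A *star cover* of an integral base $z$ is a partition of $V$ into a set of *loose* vertices and possibly empty *stars* $W_1,\dots,W_g$, where $g\le2q$, with the following data.

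(C1) Each star $W_j$ has a *hub* $t_j\in V$ with $t_j\to b$ for all $b\in W_j$. The hub need not belong to the star.

(C2) Each $u\in V$ has a list $N(u)$ of at most $q$ vertices. For every loose $b$, we have $u\to b$ if and only if $b\in N(u)$.

**Lemma 6.1:** *After $O(n^2)$ preprocessing we can maintain $z$, a star cover of $z$, a linear order $\prec$ on $V$ and a set $Y\subseteq V$ under the following operations.*

| Operation | Effect | Time |
|---|---|---|
| Load | set $\prec$ and $Y$ | $O(n\log n)$ |
| Delete$(b)$ | remove $b$ from $Y$ | $O(\log n)$ |
| Find$(u,j)$ | return the earliest $b\in W_j\cap Y$ with $u\to b$, if any | $O(\log n)$ |
| List$(u)$ | return all $r$ vertices $b\in Y$ with $u\to b$ | $O(q+r\log n)$ |
| Exchange$(u,v)$ | given $u\to v$, put $z\leftarrow z-\chi_u+\chi_v$ | $O(n\log n)$ amortized |

Proof: *Searching.* Keep $2n$ arrays of length $n$. An array that is not in use holds $z$.

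Load builds a balanced binary tree for each nonempty $W_j\cap Y$, with the leaves in the order $\prec$. Each node receives an array. If $W$ is the set of undeleted leaves below the node, the node stores $|W|$, and its array holds the vector (2.1) for $W$ and $t=t_j$. Writing this vector, or restoring $z$ later, takes time proportional to the number of leaves below the node. Hence Load, including the release of the old trees, takes $O(n\log n)$ time. Delete$(b)$ updates the count and two array entries at each node on the path from $b$ to the root.

By Lemma 2.2, one oracle call at a node with $W\neq\emptyset$ decides whether $u\to b$ for some $b\in W$. Find descends one tree. List reads the loose members of $N(u)\cap Y$ and explores the trees, stopping at nodes that are empty or answer negatively.

*Regrouping.* The following routine computes a cover with at most $q$ stars. Put $Y\leftarrow V$. For each $u\in V$ in turn, compute $B=\{b\in Y\mid u\to b\}$.

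- If $|B|>q$, make $B$ a new star with hub $u$, remove it from $Y$, and give $u$ the empty list.
- Otherwise give $u$ the list $B$.

The vertices remaining in $Y$ become loose. Conditions (C1) and (C2) hold, and there are at most $n/q\le q$ stars.

With direct oracle calls this takes $O(n^2)$ time, which is the preprocessing. If a cover of $z$ is already available, we run the routine with its Load, List and Delete, and install the new cover at the end. The sets $B$ have total size at most $nq+n$, so the time is then $O(nq\log n)$.

*Exchanging.* Compute $W=\{b\mid u\to_zb\}$ with $n$ oracle calls. Release the trees and update $z$ in all arrays. Remove the members of $W$ from their stars and from the loose set, and make $W$ a new star with hub $v$.

The new star satisfies (C1) by Lemma 2.1(b). By Lemma 2.1(a), $\mathrm{dep}(z,b)$ has not changed for any $b\notin W$. So the other stars and all lists remain valid.

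If now $g=2q$, regroup. Finally, Load the same $\prec$ and $Y$ as before the operation. Apart from regrouping this takes $O(n\log n)$ time, and regrouping occurs at most once in every $q$ exchanges. □

In particular, $\mathrm{first}(u)$ can be computed in $O(q\log n)$ time from $N(u)$ and one Find per star. The next lemma adapts Tu's buffer method [26] to star covers.

**Lemma 6.2:** *Step 1 of ShortestPath can be done in $O((m+n^{3/2})\log n)$ time.*

Proof: The weights are nonnegative, so we can use Dijkstra's algorithm. Let $Y$ be the set of unscanned vertices, ordered by increasing $h$. A heap holds arcs $(u,b)$ with scanned tail, keyed by $d(u)$ plus the weight. Positive vertices are entered initially with key zero. An extracted entry whose head is already scanned is discarded. An exchange arc $(u,b)$ has key

$$(d(u)-h(u))+h(b)+1. \tag{6.1}$$

We also keep a buffer $Q$ of scanned vertices. When $v$ is scanned, do the following.

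1. Delete$(v)$. Insert the residual arcs leaving $v$ and the exchange arcs from $v$ to loose vertices.
2. If $v$ belongs to a star $W_j$, insert $(u,\mathrm{Find}(u,j))$ for each $u\in Q$.
3. Insert $(v,\mathrm{Find}(v,j))$ for each $j$, and add $v$ to $Q$.
4. If $|Q|=q$, take the vertices $u\in Q$ in increasing order of $d(u)-h(u)$. For each, insert the arcs given by List$(u)$ and Delete their heads. Then Load the set of unscanned vertices again and empty $Q$.

Consider any arc $(u,b)$ from a scanned to an unscanned vertex. We claim that the heap contains an arc with unscanned head and no larger key. If the arc is residual or $b$ is loose, this follows from item 1. If $u\in Q$ and $b$ lies in a star, it follows from items 2 and 3 and (6.1). If $u$ has left $Q$, then item 4 inserted an arc into $b$, and its key is no larger by (6.1). All heap entries other than the initial ones are arcs of the auxiliary network, so the distances are computed correctly.

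Items 1–3 use $O(m+nq)$ insertions and Find operations in total. Item 4 runs at most $q$ times and takes $O(q^2+n\log n)$ time in each run. □

For a call of Refine, let $p_1$ be the number of pushes in Step 1 and $p$ the number in Steps 2 and 3. Let $R_3$ be the value of $R$ at the start of Step 3. Let $T$ be the total time spent on listing the admissible residual arcs at the starts of the rounds of Step 2.

**Lemma 6.3:** *Given the shifts, a call of Refine can be implemented in time*

$$O\Bigl((L_1+1)n^2+p_1+T+\bigl(L_2n^{3/2}+R_3(m+n^{3/2})+pn\bigr)\log n\Bigr). \tag{6.2}$$

Proof: Step 0 and the Resets take $O(n^2)$ time. No residual arc becomes admissible within a round. So each vertex can go once through its list of admissible residual arcs, discarding those that have been pushed or whose head is not live.

In Step 1, we compute $\mathrm{first}(u)$ by moving a pointer along $\prec$ and calling the oracle directly. By Lemma 4.1 the pointers never move back. The step therefore takes $O(L_1n^2+p_1)$ time.

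At the start of Step 2 we build the structure of Lemma 6.1. By Lemma 4.1, a round then takes $O(nq\log n)$ time, plus $O(n\log n)$ amortized time per push, plus its share of $T$.

In Step 3 we use Lemma 6.2. Choosing the latest admissible head on $P$ takes $O(n)$ time per push. □

**Theorem 6.4:** *Let $G$ be simple with $m\ge n$. Given an integral base and the oracles of Section 2, we can deterministically find an optimal 0-1 submodular flow, or show that no feasible flow exists, in time*

$$O\bigl(\min\{mn\log n,\ n^{5/2}+mn^{2/3}\}\,\log n\,\log(n\Gamma)\bigr).$$

Proof: Take $\theta=1$ and $\Xi=0$. There are $O(\log(n\Gamma))$ calls of Refine. Scanning $A$ before each round gives $T=O(mL_2)$.

First take $L_1=0$ and $L_2=\lceil\sqrt m\rceil+6$. Then $R_3=O(\sqrt m)$ by (5.1), and $p=O(m\log n)$ by Lemma 5.2. Since $n\le m\le n^2$, the bound (6.2) is $O(mn\log^2n)$.

Next take $L_1=q+6$ and $L_2=\lceil n^{2/3}\rceil$. Then $R_3=O(n^{2/3})$ by (5.2). Lemma 5.2 gives $p_1=O(m\log n)$ and $p=O(n^{3/2})$. Now (6.2) is $O((n^{5/2}+mn^{2/3})\log n)$. □

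## 7. A Refinement for Dense Graphs

The term $mn^{2/3}$ comes from scanning residual arcs. We now remove it. In this section $\tilde O$ hides fixed powers of $\log n$.

Let $\sigma$ be the power of two with $n^{1/4}\le\sigma<2n^{1/4}$, and put

$$\beta=\lceil\log_2(2n^2)\rceil,\quad J=4\beta^2,\quad K=4(J+1),\quad s_0=16\beta,\quad M=4K\beta\sigma.$$

The parameters of the framework are

$$L_1=2\sigma^2,\qquad L_2=\sigma^3,\qquad\theta=2Ks_0,\qquad\Xi=m(1+\ln M)/\sigma^3.$$

Thus $\theta=\tilde O(1)$ and $\Xi=\tilde O(n^{5/4})$. For every outcome of the random choices below, Lemma 5.2 and (5.2) give

$$p_1=\tilde O(m),\qquad p=\tilde O(n^{3/2}),\qquad R_3=\tilde O(n^{1/2}). \tag{7.1}$$

Every term of (6.2) other than $T$ is therefore $\tilde O(n^{5/2})$. It remains to bound $T$.

In each call of Refine, draw the shifts independently. For $1\le|i|\le M$, the probability that $\xi_k(a)=i$ is the largest power of $1/2$ not exceeding $1/(4\sigma^3i^2)$. With the remaining probability, $\xi_k(a)=0$. Then $\mathrm E\|\xi_k\|_1\le\Xi/2$. Repeat the draw until $\|\xi_k\|_1\le\Xi$. Each attempt takes $\tilde O(m)$ time and succeeds with probability at least $1/2$.

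At the start of Step 2, draw a *sample* that contains each arc independently with probability $1/\sigma$. An arc is *watched* if it is in the sample or has a nonzero shift. The other arcs are *hidden*.

We scan the watched arcs before every round, and declare their residual arcs admissible exactly when they have negative length. As in Lemma 3.1, these lengths never fall below $-1$. Since only one Reset precedes Step 2, throughout that step

$$|c-\gamma_k-\xi_k|\le2,\quad\text{and watched residual arcs have length}\ge-1. \tag{7.2}$$

Hidden arcs are examined only occasionally. To *inspect* a hidden arc $a$, compute $r=c_h(a)$. The *class* of $a$ becomes the least $s\in\{s_0,2s_0,4s_0,\dots\}$ with $|r|<2Ks$. The arc is *signed* if $|r|\ge Ks_0$; in that case $|r|\ge Ks$. The residual arc of a hidden arc is declared admissible if the arc is signed and the length is negative.

We shall inspect often enough that, at the start of every round,

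$$c_h(a)\text{ differs by less than }Ks/2\text{ from its value at the last inspection of }a. \tag{7.3}$$

*Time $t$* means the moment after $t$ rounds of Step 2, and $h_t$ is the potential at that time. The arcs that are inspected at time $t_0$ and receive the same class $s\le\sigma$ form a *group* $F$. The ends of these arcs are partitioned into *cells*, with a single cell at first. For a given group we use the following terms.

- The *drift* of a vertex at time $t$ is $\lambda(v)=h_t(v)-h_{t_0}(v)$.
- The *spread* of a cell is its largest drift minus its smallest drift.
- The *volume* $\mathrm{vol}(Z)$ of a vertex set is the sum of its degrees in the original set $F$.

The following procedure is run at times $t=0,1,\dots,\sigma^3-1$.

**Procedure Update**

**Step 1:** If $\sigma$ divides $t$, discard all groups, inspect every hidden arc, and go to Step 3.

**Step 2:** In each group, of class $s$ say, split each cell $C$ of spread $Ks/2$ as follows.

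(a) Put $Z_j=\{v\in C\mid\lambda(v)<\min_C\lambda+js\}$. Replace $\lambda$ by $-\lambda$ in this definition if necessary, so that $\mathrm{vol}(Z_{J+1})\le\mathrm{vol}(C)/2$.

(b) Choose $1\le j\le J$ with $\mathrm{vol}(Z_{j+1})\le(1+\frac1{4\beta})\mathrm{vol}(Z_j)$.

(c) Replace $C$ by $Z_j$ and $C-Z_j$. Find the arcs of the group between these two sets by scanning from $Z_j$. *Eject* them from the group and inspect them.

**Step 3:** Form new groups from the arcs just inspected.
(End)

An ejection is *short* if both ends of the arc lie in $Z_{j+1}$, and *long* otherwise. Let $E$ be the number of long ejections in a call of Refine.

**Lemma 7.1:** *Update is well defined and maintains (7.3) and $(*)$. All updates in a call of Refine, including the upkeep of a list of the admissible hidden arcs, take $\tilde O(n^{5/2}+E)$ time.*

Proof: A cell that is split has spread $2(J+1)s$. The sets $Z_{J+1}$ defined by $\lambda$ and by $-\lambda$ are then disjoint, so (a) is possible. If (b) were impossible, we would have

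$$\mathrm{vol}(Z_{J+1})>\Bigl(1+\frac1{4\beta}\Bigr)^J\ge2^\beta\ge2m,$$

which is false.

Both new cells have spread less than $Ks/2$, and a round increases a spread by at most one. So all spreads are less than $Ks/2$ after each update. An arc that has not been ejected has both ends in one cell, and (7.3) follows for it. For a class $s>\sigma$, (7.3) holds because all hidden arcs are inspected every $\sigma$ rounds.

By (7.3), an unsigned arc has $|c_h(a)|<\theta$, so $(*)$ holds. A signed arc has $|c_h(a)|>Ks_0/2$ and keeps the sign of $c_h(a)$ until its next inspection. Hence the list of admissible hidden arcs changes only at inspections and pushes.

Fix a group $F$. Whenever a vertex lies in the chosen set $Z_j$, the volume of its cell is at least halved. This happens at most $\beta$ times per vertex. The chosen sets therefore have total volume at most $2\beta|F|$, which bounds the scanning in (c). A split makes at most $\mathrm{vol}(Z_{j+1}-Z_j)\le\mathrm{vol}(Z_j)/(4\beta)$ short ejections. So the group has at most $|F|/2$ short ejections in all.

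Let $I$ be the total number of inspections. The sizes of all groups sum to at most $I$, so $I\le m\sigma^2+I/2+E$. Hence $I=O(n^{5/2}+E)$.

Finally, there are $O(\sigma\log n)$ groups at any time. Apart from scanning and inspecting arcs, each needs $\tilde O(n)$ time per round. This adds $\tilde O(n\sigma^4)=\tilde O(n^2)$. □

We use the following form of the Chernoff bound. If $N$ independent events each have probability at least $\pi$, and $Z$ of them occur, then for every $\tau>0$,

$$\Pr(N\pi>2Z+8\tau)\le e^{-\tau}. \tag{7.4}$$

Indeed, the event requires $\mathrm EZ>8\tau$ and $Z<\mathrm EZ/2$, and the latter has probability at most $e^{-\mathrm EZ/8}$.

Fix a call of Refine and condition on everything before it. Let $h^0$ be the potential after its Step 0; it does not depend on the new shifts. Every $h_t$ belongs to

$$H=h^0+\{-1,0,\dots,2\sigma^3\}^V.$$

Put $\tau=\ln(n\sigma|H|^2)=O(n\log n)$. The potentials $h_t$ depend on the random choices, so we apply (7.4) to all members of $H$ simultaneously.

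**Lemma 7.2:** *With probability at least $1-2/n$, we have $E=\tilde O(n^{5/2})$.*

Proof: Write $\rho_h=(\gamma_k)_h$. For $h,h'\in H$, call $\Delta=|\rho_h(a)-\rho_{h'}(a)|$ the *amplitude* of $a$. We say that $a$ *swings* between $h$ and $h'$ if

$$\Delta\ge16\quad\text{and}\quad|\rho_h(a)|,\ |\rho_{h'}(a)|\le4K\beta\Delta.$$

For fixed $h,h'$ this does not depend on the shifts. We say that $a$ *turns* if $\xi_k(a)\neq0$ and, of the two numbers $\rho_h(a)+\xi_k(a)$ and $\rho_{h'}(a)+\xi_k(a)$, one is at least $4$ and the other is at most $-4$.

*Many swings force many turns.* Let $\nu\in\{1,2,4,\dots,\sigma\}$, and let $a$ swing with amplitude $\Delta\le\nu$. At least $\Delta-8\ge\Delta/2$ nonzero values of $\xi_k(a)$ make it turn. Each has absolute value at most $4K\beta\Delta\le M$. In one draw of the shifts, $a$ therefore turns with probability at least

$$\frac\Delta2\cdot\frac1{8\sigma^3(4K\beta\Delta)^2}\ \ge\ \pi_\nu:=\frac1{256K^2\beta^2\sigma^3\nu}.$$

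Apply (7.4) and a union bound. With probability at least $1-1/n$, for all $h,h'\in H$ and all $\nu$,

$$\#\{\text{arcs swinging with amplitude}\le\nu\}\le\frac{2\,\#\{\text{arcs turning}\}+8\tau}{\pi_\nu}. \tag{7.5}$$

Conditioning on $\|\xi_k\|_1\le\Xi$ at most doubles the failure probability. From now on assume (7.5).

*Turns force pushes.* A *dyadic interval* of width $\nu$ is a time interval $[i\nu,(i+1)\nu]$. We apply the terms above to the potentials at its two ends. All amplitudes are then at most $\nu$.

An arc that turns is watched. By (7.2), $c_h(a)\ge2$ at one end of the interval, which forces $\varphi(a)=0$, and $c_h(a)\le-2$ at the other, which forces $\varphi(a)=1$. So the arc is pushed during the interval.

There are at most $\sigma^3/\nu$ dyadic intervals of width $\nu$, and together they contain at most $p$ pushes. By (7.5) and (7.1), the number of pairs consisting of a dyadic interval and an arc swinging in it is at most

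$$\sum_\nu\frac{2p+8\tau\sigma^3/\nu}{\pi_\nu}=\tilde O(p\sigma^4+n\sigma^6)=\tilde O(n^{5/2}). \tag{7.6}$$

*Long ejections force swings.* Suppose an arc $a$ of class $s$, last inspected at time $t_0$, has a long ejection at time $t$. The drifts of its ends differ by more than $s$, so $|\rho_{h_t}(a)-\rho_{h_{t_0}}(a)|>s$. Throughout $[t_0,t]$ we have $|c_h(a)|\le3Ks$. Since $\xi_k(a)=0$, (7.2) gives $|\rho_h(a)|\le3Ks+2$ in this period.

The interval $[t_0,t]$ lies between consecutive multiples of $\sigma$. It is therefore a concatenation of at most $2\log_2\sigma\le\beta$ dyadic intervals. In one of them the amplitude satisfies $\Delta>s/\beta\ge16$. Then $3Ks+2\le4K\beta\Delta$, so $a$ swings in that interval.

Different ejections of the same arc give intervals $[t_0,t]$ with disjoint interiors. Hence (7.6) bounds $E$. □

**Lemma 7.3:** *With probability at least $1-1/n$, every round of Step 2 starts with $\tilde O(n^{7/4})$ admissible hidden arcs.*

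Proof: Condition on the state at the start of Step 2, before the sample is drawn. For $h\in H$, let $A(h)$ be the set of arcs whose residual arc at that moment would have length at most $-2$ under $h$. By (7.4) and a union bound, with probability at least $1-1/n$ we have

$$|A(h)|\le\sigma\bigl(2\,|A(h)\cap\text{sample}|+8\tau\bigr)\qquad\text{for all }h\in H.$$

By (7.2), each sampled arc of $A(h_t)$ has been pushed in Step 2 by time $t$. Hence $|A(h_t)|\le\sigma(2p+8\tau)$.

An admissible hidden arc at time $t$ has length at most $-2$. So it has either been pushed in Step 2 or belongs to $A(h_t)$. There are at most $p+\sigma(2p+8\tau)=\tilde O(n^{7/4})$ such arcs. □

**Theorem 7.4:** *Let $G$ be simple. Given an integral base and the oracles of Section 2, a Las Vegas algorithm finds an optimal 0-1 submodular flow, or shows that no feasible flow exists, in expected time*

$$O\bigl(n^{5/2}\log^{O(1)}n\,\log(n\Gamma)\bigr).$$

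Proof: The bound $\|\xi_k\|_1\le\Xi$ and the rule $(*)$ hold for all random choices, so the answer is always correct.

Consider one call of Refine. The expected number of watched arcs is at most $\Xi+m/\sigma$. Scanning them in $\sigma^3$ rounds takes $\tilde O(n^{5/2})$ expected time.

If the conclusions of Lemmas 7.2 and 7.3 hold, then updating and listing the hidden arcs takes $\tilde O(n^{5/2})$ time by Lemma 7.1. They fail with probability at most $3/n$. Even then each round has at most $m$ ejections and $m$ admissible residual arcs, so the time is $\tilde O(n^3)$.

Thus $\mathrm ET=\tilde O(n^{5/2})$. By (6.2) and (7.1), the same bound holds for the expected time of the whole call. There are $O(\log(n\Gamma))$ calls. □
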